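# Perfect Alignment, Different Pictures: Faithful Kernels as Branching Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel alignment scores an embedding by the RV coefficient, the cosine between two centered kernels. A cosine ignores length, and with a linear output kernel this loses only the size of the picture. We ask what it loses with a bounded distance readout $\kappa(\|y_i-y_j\|^2)$. Call $\kappa$ *faithful* if two configurations of at least $q+2$ distinct points in $\mathbb R^q$ with $\mathrm{RV}=1$ are always congruent. We prove that $\kappa$ is faithful if and only if $(1-\kappa)/|\kappa'|$ has a completely monotone second derivative, that is, if and only if this ratio is the mechanism of a continuous-state branching process. The kernel of t-SNE and the default kernel of UMAP are faithful. No kernel with a lighter tail than t-SNE's is: under the Gaussian, four points on a line align perfectly with four points in a U. Faithfulness is also equivalent to the absence of imperfect local maxima, among configurations of $n$ distinct points, in dimensions $q\ge n-2$. For the family $(1+t)^{-\alpha}$ this sharpens to a zero–one law. With a positive definite target and $q\ge n-1$, every local maximum has alignment one if $\alpha\le1$, while for every $\alpha>1$ there are strict local maxima of arbitrarily small alignment.

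## 1 Introduction

The RV coefficient (Robert & Escoufier, 1976), known in machine learning as centered kernel alignment (Cortes et al., 2012; Kornblith et al., 2019), is a standard way to compare two arrangements of the same objects. Anonymous (2026) turns it into a general objective for dimensionality reduction and studies the set of kernels that a $q$-dimensional configuration can produce. For a linear readout this set is a cone. For a bounded distance readout, such as the Student-t kernel of t-SNE (van der Maaten & Hinton, 2008), it is a bounded curved sheet, which that paper describes as having no scale freedom.

Boundedness shows that the sheet contains no complete ray. It does not show that a ray meets the sheet only once, and a cosine sees only the ray. So a basic question remains: *if two embeddings are perfectly aligned, are they the same picture?*

Earlier work on alignment lists transformations that leave it unchanged (Kornblith et al., 2019), derives a metric on kernels from it (Williams et al., 2021), and identifies its large-bandwidth limit (Alvarez, 2023). For t-SNE, Bergam et al. (2025) study an invariance on the input side. We know of no result that decides the question for a non-linear readout. The choice of readout has its own literature. Yang et al. (2009) and Kobak et al. (2019) vary the exponent in $(1+t)^{-\alpha}$, and the latter remark that they know no a priori argument for t-SNE's value $\alpha=1$.

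We answer the question for all bounded decreasing readouts, under mild regularity. Shortening a kernel moves the squared distances along a flow with generator $\Psi=(1-\kappa)/|\kappa'|$. Perfect alignment forces congruence exactly when $\Psi$ is a *branching mechanism*. The kernel of t-SNE corresponds to Feller's diffusion, and the default kernel of UMAP (McInnes et al., 2020) to stable branching. Within the Student family the property holds exactly for $\alpha\le1$.

The same condition governs optimization. For the squared stress of multidimensional scaling, which is convex in the Gram matrix, spurious local minima are easily excluded in dimension $n-1$, and recent work lowers this to one more than the dimension of the data (Criscitiello et al., 2025; Yan & Zhao, 2026). A non-linear readout removes that convexity. We show that extra dimensions still eliminate imperfect local maxima precisely when the readout is faithful. For $\alpha>1$, a local maximum can have almost no alignment and survive any number of extra dimensions.

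Our tools are classical: metric transforms (Schoenberg, 1938), conditionally positive definite functions (Micchelli, 1986; Guo et al., 1993), branching semigroups (Silverstein, 1968), and stress matrices (Connelly, 1982). The contribution is the classification they yield and the zero–one law.

Section 2 introduces the flow. Section 3 classifies the faithful readouts. Section 4 treats the Student family, and Section 5 works through examples. Proofs are in Appendix A.

## 2 Perfect Alignment and the Scale Flow

### 2.1 Kernels and Distances

We use the setting of Anonymous (2026). There are $n\ge3$ individuals with positive weights $f$ summing to one. Put $\Pi=\operatorname{diag}(f)$, $H=I-\mathbf 1f^\top$ and $Q=\Pi^{1/2}H$. The kernel space $\mathcal K_n$ consists of the symmetric matrices $K$ with $K\sqrt f=0$, and

$$\mathrm{RV}(K,K')=\frac{\langle K,K'\rangle}{\|K\|\,\|K'\|}.$$

Except in Theorem 2, the inner product on $\mathcal K_n$ is arbitrary. This covers the Frobenius product and also the hollow variant, which ignores diagonals. A *target* is a nonzero $K_X\in\mathcal K_n$. We call it *positive definite* if it is positive semi-definite of the maximal rank $n-1$.

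Let $\mathcal H_n$ be the space of symmetric matrices with zero diagonal, and let $\iota(A)=-QAQ^\top$. The identity

$$2A_{ij}=(e_i-e_j)^\top\Pi^{-1/2}\iota(A)\Pi^{-1/2}(e_i-e_j)\tag{1}$$

and a dimension count show that $\iota:\mathcal H_n\to\mathcal K_n$ is a linear bijection.

A configuration $Y\in\mathbb R^{n\times q}$ has squared distances $D(Y)_{ij}=\|y_i-y_j\|^2$. It is *simple* if its points are distinct. Two configurations are *congruent* if they have the same distances. By classical scaling, the matrices $D(Y)$, over all dimensions, form the closed convex cone

$$\mathcal E=\{D\in\mathcal H_n: v^\top Dv\le0\text{ for all }v\perp\mathbf 1\}.$$

Its interior, where the inequality is strict for $v\neq0$, corresponds to affinely independent configurations. Its boundary corresponds to the configurations that fit in $\mathbb R^{n-2}$.

### 2.2 Profiles and Twins

A *profile* is a continuous function $\kappa$ on $[0,\infty)$ with $\kappa(0)=1$ and $\kappa(\infty)=0$, which is $C^\infty$ with $\kappa'<0$ on $(0,\infty)$. We write

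$$g=1-\kappa,\qquad \Psi=g/g',$$

and we also require $\Psi(0+)=0$, setting $\Psi(0)=0$. This last requirement is automatic when $\kappa$ is *smooth at the origin*, by which we mean $C^\infty$ up to $0$ with $\kappa'(0)<0$. The values of $\kappa$ at $0$ and $\infty$ are only a normalization. With scalar functions acting entrywise, the output kernel is

$$K_Y=Q\,\kappa(D(Y))\,Q^\top=\iota\big(g(D(Y))\big).$$

**Definition 1** (Twins and faithfulness). Two simple configurations $Y,Y'\in\mathbb R^{n\times q}$ with $n\ge q+2$ are *twins* if $\mathrm{RV}(K_Y,K_{Y'})=1$ and they are not congruent. A profile is *faithful* if it admits no twins, for any $n$ and $q$.

Perfect alignment means $g(D(Y'))=c\,g(D(Y))$ for some $c>0$. After exchanging the configurations if necessary, we may write $c=e^{-s}$ with $s\ge0$. Then $D(Y')=u_s(D(Y))$, where

$$u_s(t)=g^{-1}\big(e^{-s}g(t)\big),\qquad \partial_su_s=-\Psi(u_s).\tag{2}$$

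We call $u_s$ the *scale flow*. An affinely independent configuration can always follow it for a short time without leaving $\mathcal E$. This is why Definition 1 requires $n\ge q+2$.

## 3 Faithful Readouts as Branching Mechanisms

Twins are two points of the boundary of $\mathcal E$ on one trajectory of the flow. We therefore begin with the way trajectories cross that boundary.

### 3.1 Crossing the Boundary

A function $\phi$ on $(0,\infty)$ is *completely monotone* if $(-1)^j\phi^{(j)}\ge0$ for every $j\ge0$.

**Proposition 1** (The flow fills every dimension). *Suppose that $\Psi''$ is completely monotone. For every simple $Y$ and every $s>0$, the matrix $u_s(D(Y))$ lies in the interior of $\mathcal E$.*

For such a profile, shortening the kernel of a planar picture by any amount gives a kernel that needs all $n-1$ dimensions.

To describe the other possibility, let $N_Y=\{v:\mathbf 1^\top v=0,\ Y^\top v=0\}$ be the space of affine dependencies of $Y$, and define on it the quadratic form

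$$\omega_Y(v)=v^\top\Psi(D(Y))\,v.$$

For $v\in N_Y$, the quantity $-v^\top u_s(D(Y))v$ vanishes at $s=0$ and has derivative $\omega_Y(v)$ there. If $\omega_Y$ takes both signs, the trajectory leaves $\mathcal E$ in both directions of time.

**Proposition 2** (Permanent traps). *Let $Y\in\mathbb R^{n\times q}$ be simple, and suppose that $\omega_Y$ takes both signs on $N_Y$. Then there is a target with $0<\mathrm{RV}(K_X,K_Y)<1$ for which $Y$, padded with zero columns, is a local maximum of the alignment in every dimension $q'\ge q$.*

### 3.2 The Classification

Every profile falls under one of these two propositions.

**Theorem 1** (Classification). *For a profile $\kappa$, the following are equivalent.*

*(i) $\kappa$ is faithful.*

*(ii) For every $n$, every $q\ge n-2$ and every target, each simple local maximum of $Y\mapsto\mathrm{RV}(K_X,K_Y)$ on $\mathbb R^{n\times q}$ has alignment one.*

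*(iii) $\Psi''$ is completely monotone.*

Condition (i) involves no target and no optimization, yet it determines whether local search can fail when dimensions are plentiful. Condition (iii) reduces both questions to calculus in one variable.

### 3.3 Tails and Yaglom Limits

Since $\Psi\geq0$ and $\Psi(0)=0$, condition (iii) says that

$$\Psi(t)=\rho t+\gamma t^2+\int_0^\infty(e^{-xt}-1+xt)\,\nu(dx),\tag{3}$$

with $\rho,\gamma\ge0$ and $\int\min(x,x^2)\,\nu(dx)<\infty$. These functions are the mechanisms of critical and subcritical continuous-state branching processes, and (2) is the equation for their Laplace exponents (Silverstein, 1968).

If $\rho>0$ and $\int^\infty dx/\Psi(x)<\infty$, the process dies out. Its law conditioned on survival then converges to the *Yaglom limit*, whose Laplace transform is

$$1-\exp\Big(-\rho\int_t^\infty\frac{dx}{\Psi(x)}\Big)\tag{4}$$

(Li, 2000; Lambert, 2007).

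**Corollary 1** (The shape of a faithful profile). *Every faithful profile satisfies $\liminf_{t\to\infty}t\,\kappa(t)>0$. Every function (4) is a faithful profile, and every faithful profile that is smooth at the origin has the form (4).*

The tail $1/t$ of t-SNE is thus the lightest that any faithful readout can have. Moreover, a faithful profile that is smooth at the origin is a mixture of Gaussians. It is therefore positive definite in every dimension, although we did not assume this.

### 3.4 The Perfect Embedding of a Target

Write a target as $K_X=\iota(T)$. The configurations perfectly aligned with it are those whose distance matrix is $D_c=g^{-1}(cT)$ for some $c>0$.

**Corollary 2** (Unique perfect embedding). *Let $\kappa$ be faithful and smooth at the origin. Let $K_X=\iota(T)$ be positive definite, with the largest entry of $T$ attained by a single pair. Then there is $c^*<1/\max T$ such that $D_c$ is interior to $\mathcal E$ for $c<c^*$, on its boundary for $c=c^*$, and outside it for $c^*<c<1/\max T$. In particular, up to congruence, exactly one configuration in $\mathbb R^{n-2}$ is perfectly aligned with $K_X$.*

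The value $c^*$ can be located by bisection, with one eigenvalue test per step. Classical scaling of $D_{c^*}$ then gives the perfect embedding of least dimension. This is a non-linear counterpart of the additive-constant construction of Lingoes (1971).

## 4 The Student Family: t-SNE on the Boundary

Let $\kappa_\alpha(t)=(1+t)^{-\alpha}$ for $0<\alpha<\infty$, and let $\kappa_\infty(t)=e^{-t}$. A bandwidth can be absorbed into the configuration. Then

$$\Psi_\alpha(t)=\frac{(1+t)^{\alpha+1}-(1+t)}{\alpha},\qquad\Psi_\alpha''(t)=(\alpha+1)(1+t)^{\alpha-1},\qquad\Psi_\infty(t)=e^t-1.\tag{5}$$

By Theorem 1, $\kappa_\alpha$ is faithful exactly when $\alpha\le1$. This section measures the failure beyond that value.

### 4.1 Planar Twins and Large Twins

Theorem 1 allows twins to occur only in high dimension, or only with $n=q+2$. Neither restriction holds in this family.

**Proposition 3** (Twins for light tails). *Let $1<\alpha\le\infty$.*

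*(a) There are no twins on the line.*

*(b) For every $q\ge2$ there are twins with $q+2$ points in $\mathbb R^q$.*

*(c) For every $r\ge7$ there are twins with $\binom r3$ points in dimension $q=\binom{r+1}2$.*

At $\alpha=1$, any $q+2$ distinct points are determined by the direction of their kernel. For every larger $\alpha$, a number of points of order $q^{3/2}$ does not suffice.

### 4.2 A Zero–One Law

The traps of Proposition 2 may have alignment close to one. In the Student family, traps can be arbitrarily poor.

**Theorem 2** (Zero–one law). *Take uniform weights, the Frobenius cosine and the profile $\kappa_\alpha$. For a positive definite target and $q\ge n-1$, the global maximum of the alignment is one. Moreover:*

*(a) If $\alpha\le1$, then for every positive definite target and every $q\ge n-1$, every local maximum, simple or not, has alignment one.*

*(b) If $1<\alpha\le\infty$, then for every $\eta>0$ there are $n$ and a nonempty open set of positive definite targets with the following property. For each of them, some collinear configuration has alignment below $\eta$ and is a strict local maximum, up to rigid motions, in every dimension $q\ge1$.*

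The trap in (b) is a straight chain of $n$ points. Almost all of the target's energy is placed on pairs that are far apart along the chain. These pairs exert forces of stiffness about $n^{-2\alpha-2}$, while a short-range stress resists bending with stiffness about $n^{-4}$. The condition $\alpha>1$ enters twice: it makes the short-range stress available, and it makes that stress the stronger of the two.

## 5 Case Studies

The following examples are computed directly and involve no numerical optimization.

### 5.1 Kernels in Use

Table 1 applies Theorem 1 to the usual readouts. The default exponent of UMAP is $b\approx0.9$ (Kobak et al., 2019), which lies in the faithful range.

Table 1: Faithfulness of common profiles. The last row follows from Corollary 1.

| Readout | $\kappa(t)$ | $\Psi(t)$ | Faithful |
|---|---|---|---|
| t-SNE | $(1+t)^{-1}$ | $t+t^2$ | yes (Feller's diffusion) |
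| UMAP | $(1+at^b)^{-1}$ | $(t+at^{1+b})/b$ | iff $b\le1$ (stable branching with drift) |
| Student | $(1+t)^{-\alpha}$ | see (5) | iff $\alpha\le1$ |
| Gaussian, Laplace | $e^{-t^b}$ | $t^{1-b}(e^{t^b}-1)/b$ | for no $b>0$ |

### 5.2 A Line and a U

For the Gaussian, the flow at $c=e^{-s}$ is $u(t)=-\log(1-c+ce^{-t})$. Start from the points $0,1,2,3$ on a line.

Consider a planar chain of three edges of squared length $u(1)$, turning twice in the same direction so that second neighbors have squared distance $u(4)$. Its endpoints are at distance $(u(4)-u(1))/\sqrt{u(1)}$. It is therefore a twin of the line when

$$u(4)-u(1)-\sqrt{u(1)u(9)}=0.$$

The left side is about $-0.083$ at $c=0.9$ and about $0.122$ at $c=0.95$. Throughout this interval $u(1)<u(4)<4u(1)$, so the chain exists. The root is near $c=0.925$, where the chain is a U with two interior angles of about $111^\circ$.

### 5.3 Twins in Closed Form

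Index the points by the three-element subsets $I$ of $\{1,\dots,r\}$. Let $\chi_I$ be the indicator vector of $I$, and $\chi_I^{(2)}$ the indicator vector of its three pairs. Put

$$y_I=\sqrt{\log 2}\;\chi_I,\qquad y_I'=\Big(\sqrt{\tfrac12\log\tfrac43}\;\chi_I,\ \sqrt{\tfrac12\log\tfrac32}\;\chi_I^{(2)}\Big).$$

For $|I\cap J|=3,2,1,0$, the Gaussian similarities are

$$1,\ \tfrac14,\ \tfrac1{16},\ \tfrac1{64}\quad\text{in }Y,\qquad\qquad 1,\ \tfrac13,\ \tfrac16,\ \tfrac18\quad\text{in }Y'.$$

The second list is $\frac19$ plus $\frac89$ times the first. Hence $K_{Y'}=\frac89K_Y$, although the configurations are not even similar.

## 6 Conclusion

Perfect alignment identifies an embedding exactly when $(1-\kappa)/|\kappa'|$ is a branching mechanism. The same condition decides whether extra dimensions remove imperfect local maxima. It forces a tail at least as heavy as t-SNE's, and it places t-SNE at the endpoint of the faithful Student kernels.

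The results have limits. They concern the alignment objective, and make no claim about the losses that t-SNE and UMAP themselves minimize. The positive landscape statements need $q\ge n-2$, so they do not exclude poor planar local maxima for heavy tails. Faithfulness is an exact property, and we give no bound on the distance between two embeddings whose alignment is merely close to one. Finally, we do not know the largest number of points that Gaussian twins in $\mathbb R^q$ can have, even for $q=2$.

## A Proofs

The proofs follow the order of the statements. Besides invariance of domain, we use three published facts.

**(F1)** A *Bernstein function* is a nonnegative smooth function on $(0,\infty)$ with completely monotone derivative. Every such function has the form $a_0+a_1t+\int_{(0,\infty)}(1-e^{-xt})\,\mu(dx)$, with $a_0,a_1\ge0$ and $\int\min(1,x)\,\mu(dx)<\infty$ (Schilling et al., 2012, Theorem 3.2).

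**(F2)** For simple $Y$ and $x>0$, the matrix $(e^{-x\|y_i-y_j\|^2})$ is positive definite (Wendland, 2005, Chapter 6).

**(F3)** Let $\phi$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$. Then $v^\top\phi(D(Y))v\ge0$ for all simple $Y$, of every size and dimension, and all $v\in N_Y$, if and only if $\phi''$ is completely monotone (Micchelli, 1986; Guo et al., 1993; see Wendland, 2005, Theorem 8.19).

*Proof of Proposition 1.* We show that $u_s$ is a bounded Bernstein function. The Bernstein property is classical for branching processes, and we include a direct argument.

The function $\Psi$ is convex and nonnegative with $\Psi(0)=0$, so $\Psi'\ge0$. Thus $\Psi'$ is a Bernstein function. Differentiating (2) in $t$ gives

$$u_s'(t)=e^{-w_s(t)},\qquad w_s(t)=\int_0^s\Psi'(u_r(t))\,dr.\tag{6}$$

Call $h$ *$k$-alternating* if $(-1)^{j-1}h^{(j)}\ge0$ for $1\le j\le k$. If $\phi$ is Bernstein and $h>0$ is $k$-alternating, then so is $\phi\circ h$. Indeed, each term $\phi^{(m)}(h)\,h^{(j_1)}\cdots h^{(j_m)}$ of its $j$-th derivative has sign $(-1)^{m-1}(-1)^{j-m}=(-1)^{j-1}$.

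Every $u_r$ is $1$-alternating. If every $u_r$ is $k$-alternating, then so are $w_s$ and $1-e^{-w_s}=1-u_s'$. This makes $u_s$ $(k+1)$-alternating. By induction, $u_s$ is Bernstein.

For $s>0$, the function $u_s$ vanishes at $0$, is not constant, and is bounded by $g^{-1}(e^{-s})$. By (F1), $u_s(t)=\int(1-e^{-xt})\,\mu_s(dx)$ for a finite nonzero measure $\mu_s$. For nonzero $v\perp\mathbf 1$, (F2) gives

$$-v^\top u_s(D(Y))\,v=\int\sum_{i,j}v_iv_je^{-x\|y_i-y_j\|^2}\,\mu_s(dx)>0.\qquad\square$$

**Stresses.** The remaining proofs share some notation. Fix a simple $Y$, write $D=D(Y)$, and define the linear bijection

$$L:\mathcal H_n\to\mathcal K_n,\qquad L(A)=\iota\big(g'(D)\circ A\big),$$

where $\circ$ multiplies off-diagonal entries. If $\kappa$ is smooth at the origin, $Y$ need not be simple. For $Y'$ in any dimension, with $A=D(Y')-D$ small,

$$K_Y=L(\Psi(D)),\qquad K_{Y'}=K_Y+L(A)+O(\|A\|^2).\tag{7}$$

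The *stress* of $R\in\mathcal K_n$ is the unique symmetric matrix $S$ with $S\mathbf 1=0$ and $\operatorname{Tr}(SA)=\langle R,L(A)\rangle$ for all $A\in\mathcal H_n$. The map $R\mapsto S$ is a linear bijection onto the symmetric matrices with zero row sums, and

$$\langle R,K_Y\rangle=\operatorname{Tr}(S\Psi(D)),\qquad\operatorname{Tr}(SD(Y'))=-2\operatorname{Tr}(Y'^\top SY').\tag{8}$$

Finally, let $J(Y',b)=\|K_X-bK_{Y'}\|^2$. Its minimum over $b$ is $\|K_X\|^2(1-\mathrm{RV}^2)$, and the minimizing $b$ depends continuously on $Y'$. Hence a local minimum of $J$ with $b>0$ gives a local maximum of the alignment. If $K_X=K_Y+\varepsilon R$ with $R\perp K_Y$, then

$$J(Y',b)-J(Y,1)=\|bK_{Y'}-K_Y\|^2-2\varepsilon b\,\langle R,K_{Y'}-K_Y\rangle.\tag{9}$$

*Proof of Proposition 2.* As in Connelly (1982), a positive semi-definite stress will stabilize the configuration in all dimensions at once.

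Choose $v_\pm\in N_Y$ with $\omega_Y(v_\pm)=\pm1$. Let $R\ne0$ have stress $S=v_+v_+^\top+v_-v_-^\top$. By (8), $R\perp K_Y$. For $K_X=K_Y+\varepsilon R$ with $\varepsilon>0$, the alignment of $Y$ is therefore $\|K_Y\|/\|K_X\|\in(0,1)$.

Let $(Y',1+\beta)$ be close to $(Y,1)$, and put $A=D(Y')-D$ and $E=A+\beta\Psi(D)$. The constants below do not depend on $\varepsilon$. Since

$$v_\pm^\top Av_\pm=-2\|Y'^\top v_\pm\|^2\le0,$$

we have $v_\pm^\top Ev_\pm\le\pm\beta$. These two inequalities bound $|\beta|$ by a multiple of $\|E\|$, and so $|\beta|+\|A\|\le C\|E\|$. By (7),

$$(1+\beta)K_{Y'}-K_Y=L(E)+O(\|A\|^2+|\beta|\,\|A\|).$$

Near $(Y,1)$, the first term of (9) is thus at least $c\|A\|^2$ for some $c>0$. On the other hand, $\operatorname{Tr}(SA)\le0$, so $\langle R,K_{Y'}-K_Y\rangle\le C\|A\|^2$. For small $\varepsilon$, (9) is nonnegative near $(Y,1)$. No estimate depends on the dimension of $Y'$. $\square$

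*Proof of Theorem 1.* **(iii) ⇒ (i).** Twins would give a simple $Y$ and $s>0$ with $u_s(D(Y))\in\partial\mathcal E$. This contradicts Proposition 1.

**(i) ⇒ (ii).** We prove this for each fixed $n$, assuming only that there are no twins with $n$ points. The argument uses the principle that open maps carry local optima to local optima (see Levin et al., 2025).

Let $\pi(D)=\iota(g(D))/\|\iota(g(D))\|$, a point of the unit sphere of $\mathcal K_n$. Let $\mathcal B$ be the set of matrices in $\partial\mathcal E$ with positive off-diagonal entries. It is relatively open in the boundary of a convex set with nonempty interior. Hence it is a topological manifold of dimension $\binom n2-1$, which is also the dimension of the sphere.

By assumption, the continuous map $\pi$ is injective on $\mathcal B$. By invariance of domain, $\pi|_{\mathcal B}$ is open. The map $\pi$ is also open on the interior of $\mathcal E$, where $D\mapsto\iota(g(D))$ is a local diffeomorphism.

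Let $Y$ be a simple local maximum in $\mathbb R^{n\times q}$. Suppose $Y_k\in\mathbb R^{n\times q}$ and $D(Y_k)\to D(Y)$. After centering, the $Y_k$ are bounded and every limit point is congruent to $Y$. Suitable congruent copies of $Y_k$ therefore converge to $Y$. It follows that $D(Y)$ is a local maximum among the distance matrices of configurations in $\mathbb R^q$.

Since $q\ge n-2$, these matrices include all of $\partial\mathcal E$. If $D(Y)$ is interior, then $q\ge n-1$ and they include all of $\mathcal E$. In either case, openness makes $\pi(D(Y))$ a local maximum of $\langle K_X,\cdot\rangle$ on the sphere. The only such point is $K_X/\|K_X\|$.

**(ii) ⇒ (iii).** Suppose that $\Psi''$ is not completely monotone. By (F3), some simple configuration has a dependency with $\omega<0$.

A dependency with $\omega>0$ always exists. Indeed, $\int_1^\infty dt/\Psi(t)=-\log g(1)$ is finite. If $\Psi(4t)\le4\Psi(t)$ held for all $t$, then $\Psi(t)=O(t)$ at infinity and this integral would diverge. So for some $h>0$, the collinear points $0,h,2h$ satisfy

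$$\omega(1,-2,1)=2\Psi(4h^2)-8\Psi(h^2)>0.$$

Place the two configurations disjointly in one space and extend their dependencies by zeros. The form $\omega$ of the union takes both signs, and Proposition 2 contradicts (ii). $\square$

*Proof of Corollary 1.* Integrating $(\log g)'=1/\Psi$ gives

$$\kappa(t)=1-\exp\Big(-\int_t^\infty\frac{dx}{\Psi(x)}\Big).$$

If $\kappa$ is faithful, then $\Psi''$ is nonincreasing, so $\Psi(t)\le Ct^2$ for $t\ge1$. Hence $\kappa(t)\ge1-e^{-1/(Ct)}$ for $t\geq1$.

Applying (F1) to $\Psi'$ and integrating gives (3). If $\kappa$ is smooth at the origin, then $\rho=\Psi'(0)=1$, and the display is (4). Conversely, (4) is a profile whose generator is $\Psi/\rho$, so Theorem 1 applies. $\square$

*Proof of Corollary 2.* As $c\to0$, we have $D_c/c\to T/g'(0)$. This limit is interior to $\mathcal E$ because $K_X$ is positive definite. Thus $D_c\in\mathcal E$ for small $c$.

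As $c\to1/\max T$, one distance diverges while the others stay bounded, which violates the triangle inequality. There is therefore a largest $c^*<1/\max T$ with $D_{c^*}\in\mathcal E$. By maximality, $D_{c^*}\in\partial\mathcal E$. Its off-diagonal entries are positive, so Proposition 1 shows that $D_c=u_{\log(c^*/c)}(D_{c^*})$ is interior for $c<c^*$. $\square$

*Proof of Proposition 3.* By (5), both $\Psi''$ and $\Psi'''$ are positive. By (6), $u_s$ is then strictly increasing and strictly concave for $s>0$.

(a) The ratio $u_s(t)/t$ is strictly decreasing. Hence, for $x,x'>0$,

$$\sqrt{u_s((x+x')^2)}<\sqrt{u_s(x^2)}+\sqrt{u_s(x'^2)}.$$

The left side is the largest of the three lengths. So the flow never takes three distinct collinear points to three collinear points.

(b) Take $y_i=i$ for $1\le i\le n$, with $n=q+2\geq4$. The dependencies $(1,-2,1)$ and $(1,-3,3,-1)$, placed on consecutive points, give the values

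$$\omega_2=2\Psi(4)-8\Psi(1)>0,\qquad\omega_3=-30\Psi(1)+12\Psi(4)-2\Psi(9)<0.\tag{10}$$

The first sign follows from strict convexity. For the second, $\omega_3$ is $-720$ times the divided difference of $\Psi$ at $0,1,4,9$, which is positive because $\Psi'''>0$.

Proposition 2 gives an imperfect simple local maximum in $\mathbb R^{n-2}$. We proved (i) ⇒ (ii) for each fixed $n$, so twins with $n$ points exist in $\mathbb R^{n-2}$.

(c) Let $F(s)=u_s(3)-3u_s(2)+3u_s(1)$, the third difference of $u_s$ at $0$. We have $F(0)=0$, and $F'(0)<0$ because $\Psi'''>0$. As $s\to\infty$, we have $e^su_s\to g/g'(0)$. Since $g'''>0$, the value $F(s)$ is eventually positive. Fix $s>0$ with $F(s)=0$, and put

$$a_1=u_s(3)-u_s(2)>0,\qquad a_2=2u_s(2)-u_s(1)-u_s(3)>0.$$

In the notation of Section 5.3, take

$$y_I=\chi_I/\sqrt2,\qquad y_I'=\big(\sqrt{a_1/2}\,\chi_I,\ \sqrt{a_2/2}\,\chi_I^{(2)}\big).$$

Both configurations fit in dimension $r+\binom r2=\binom{r+1}2$. For $|I\cap J|=2,1,0$, the squared distances are $1,2,3$ in $Y$, and $a_1+2a_2$, $2a_1+3a_2$, $3a_1+3a_2$ in $Y'$. Because $F(s)=0$, the latter equal $u_s(1),u_s(2),u_s(3)$. Finally, $\binom r3\ge\binom{r+1}2+2$ for $r\ge7$. $\square$

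*Proof of Theorem 2.* The first paragraph of the proof of Corollary 2 does not use faithfulness, and it shows that the global maximum is one.

We multiply all kernels by $n$, so that $K_Y=H\kappa(D)H$. The stress of $R$ is then

$$S=\sum_{i<j}R_{ij}\,g'(D_{ij})\,U_{ij},\qquad U_{ij}=(e_i-e_j)(e_i-e_j)^\top.\tag{11}$$

**Part (a).** By Theorem 1, it suffices to exclude a local maximum $Y$ with $m$ distinct positions, where $2\le m<n$. (For $m=1$ the alignment is undefined.)

Let $R=K_X-bK_Y$, with $b$ chosen so that $R\perp K_Y$, and let $S$ be its stress. The differential of the alignment at $K_Y$ is a positive multiple of $\langle R,\cdot\rangle$. The configuration has affine dimension at most $n-2<q$, so we can displace it by $\theta z$, with $z\in\mathbb R^n$, along an unused direction. By (7) and (8), the alignment changes by a positive multiple of $-\theta^2z^\top Sz$, up to $O(\theta^4)$. Hence $S\succeq0$.

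Let $\mathbf 1_1,\dots,\mathbf 1_m$ be the indicators of the groups of coincident points, and let $P$ be the orthogonal projector onto their span. Configurations that keep these groups together have their kernels in $P\mathcal K_nP$. Through $\iota$, this space is a copy of $\mathcal H_m$ with some inner product. On such configurations, the problem is an alignment problem for $m$ points with target $PK_XP$.

By Theorem 1(ii), $PK_XP$ is a multiple of $K_Y$. This also holds trivially if $m=2$ or $PK_XP=0$. Thus $PRP$ is both parallel and orthogonal to $K_Y$, and so $PRP=0$.

The entries of $g'(D)$ are constant on each block, so (11) gives $\mathbf 1_a^\top S\mathbf 1_{a'}=0$ for $a\ne a'$. Zero row sums give $\mathbf 1_a^\top S\mathbf 1_a=0$, and then $S\succeq0$ gives $S\mathbf 1_a=0$.

Using (11) again, $(R\mathbf 1_a)_i=0$ whenever $i$ is outside group $a$. Since $R\mathbf 1=0$, the same holds inside group $a$. Therefore $RP=0$, and

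$$R=(I-P)K_X(I-P)\succeq0.$$

Summing row $i$ of (11) over the group of $i$ gives $S_{ii}=-g'(0)R_{ii}$. Both diagonals are nonnegative, so both vanish, and $R=0$. Then $K_X=bK_Y$ has rank at most $m-1<n-1$, a contradiction.

**Part (b).** Fix an even $k\ge4$, let $n=k\ell$, and take the collinear configuration $y_i=i$. We let $\ell\to\infty$ with $k$ fixed. The positive constants $C,c_0,c_1$ depend only on $\alpha$, and the estimates hold once $\ell$ is large in terms of $k$ and $\alpha$. Put

$$\delta=\sup_{t\ge\ell^2}\big(g'(t)+t\,|g''(t)|\big).$$

Then $\delta=O(\ell^{-2\alpha-2})$ for finite $\alpha$, and $\delta$ decays faster than every power for $\alpha=\infty$. Since $\alpha>1$,

$$kn^4\delta\to0.\tag{12}$$

*Step 1: a large residual on distant pairs.* Choose $\sigma\in\{\pm1\}^k$ with zero sum. Let $H_k$ be the $k\times k$ centering matrix, and set

$$B=\Big(\sigma\sigma^\top-\frac k{k-1}H_k\Big)\otimes I_\ell.$$

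The matrix $B$ has zero diagonal and zero row sums, and

$$B\succeq-2I,\qquad\|B\|\ge(k-2)\sqrt\ell.$$

It has at most $nk$ nonzero entries. Each has absolute value at most $2$ and lies at a position with $|i-j|\ge\ell$.

*Step 2: balancing its forces.* Let $\Delta_2$ and $\Delta_3$ be the second and third difference matrices, and put $S_j=\Delta_j^\top\Delta_j$. For $i<j$, define

$$V_{ij}=U_{ij}-(j-i)\sum_{a=i}^{j-1}U_{a,a+1}.$$

Each of $S_2$, $S_3$ and $V_{ij}$ annihilates $\mathbf 1$ and $y$. For $z\in\mathbb R^n$ with increments $d_a=z_{a+1}-z_a$,

$$z^\top V_{ij}z=-\sum_{i\le a<a'<j}(d_a-d_{a'})^2.$$

By Cauchy–Schwarz, each square is at most $n\,z^\top S_2z$. Hence the matrix $S_B=\sum_{i<j}B_{ij}g'(D_{ij})V_{ij}$ satisfies

$$|z^\top S_Bz|\le kn^4\delta\;z^\top S_2z\le\tfrac12\,z^\top S_2z.\tag{13}$$

By (11), $S_B$ is the stress of $B+B'$, where $B'\in\mathcal K_n$ is tridiagonal with entries $O(kn^2\delta)$.

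*Step 3: orthogonality to $K_Y$.* Let $R_2$ and $R_3$ have stresses $S_2$ and $S_3$. By (11), they vanish for $|i-j|>3$ and have entries bounded by $C$. By (8) and (10),

$$\langle R_2,K_Y\rangle=(n-2)\omega_2,\qquad\langle R_3,K_Y\rangle=(n-3)\omega_3.$$

Since $B+B'$ is centered,

$$|\langle B+B',K_Y\rangle|=|\langle B+B',\kappa(D)\rangle|\le2nk\,\kappa(\ell^2)+O(kn^3\delta)=o(n).$$

So there is a unique $\lambda$ for which $R=R_2+\lambda R_3+B'+B$ is orthogonal to $K_Y$, and $\lambda\to\omega_2/|\omega_3|>0$. By (13), the stress $S=S_2+\lambda S_3+S_B$ of $R$ satisfies

$$Sy=0,\qquad S\succeq\tfrac12S_2.\tag{14}$$

The matrix $R-B$ vanishes for $|i-j|>3$ and has entries bounded by $C$.

*Step 4: the target.* Set $K_X=K_Y+\varepsilon R$. By Poisson summation, the symbol of the Toeplitz matrix $(e^{-x(i-j)^2})$ is at least $\sqrt{\pi/x}\,e^{-\pi^2/(4x)}$. Each $\kappa_\alpha$ is a mixture of the functions $e^{-xt}$ with $x>0$, so $K_Y\succeq c_1H$. Also $R\succeq-CH$. Thus $K_X$ is positive definite whenever $\varepsilon<c_1/C$.

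We have $\|K_Y\|^2\le n\sum_{j\in\mathbb Z}\kappa(j^2)^2\le Cn$. Moreover $\|R\|\ge\|B\|$, because $B$ and $R-B$ have disjoint supports. Therefore

$$\mathrm{RV}(K_X,K_Y)=\frac{\|K_Y\|}{\|K_X\|}\le\frac{C\sqrt k}{\varepsilon(k-2)}.\tag{15}$$

*Step 5: stability.* In any dimension $q\geq1$, write $Y'=[\,y+\xi\mid Z\,]$ and $b=1+\beta$. Put $\dot D_{ij}=2(i-j)(\xi_i-\xi_j)$ and $E=\dot D+\beta\Psi(D)$. By (8) and (14), the expansion of (9) in $(\xi,Z,\beta)$ has no linear term. Its quadratic term is

$$J_2=\|L(E)\|^2+\varepsilon\sum_{i\ne j}R_{ij}\,g''(D_{ij})\,\dot D_{ij}^2+4\varepsilon\,\xi^\top S\xi+4\varepsilon\operatorname{Tr}(Z^\top SZ).\tag{16}$$

Let $w_a=\xi_{a+1}-\xi_a$ and $W=\sum_aw_a^2$. For $M=L(E)$, identity (1) reads $2g'(D_{ij})E_{ij}=M_{ii}+M_{jj}-2M_{ij}$. It follows that

$$\sum_{0<j-i\le2}E_{ij}^2\le C\|M\|^2.$$

We also have

$$E_{a,a+1}=2w_a+\beta\Psi(1),\qquad E_{a,a+2}-2E_{a,a+1}-2E_{a+1,a+2}=\tfrac12\omega_2\,\beta.$$

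The three entries of $E$ on the points $a,a+1,a+2$ thus control $\beta$, $w_a$ and $w_{a+1}$. Summing over $a$ gives $\|L(E)\|^2\ge c_0(W+\beta^2)$.

In the second term of (16), the pairs with $|i-j|\le3$ contribute at most $C\varepsilon W$ in absolute value. For the other pairs we use $\dot D_{ij}^2\le4D_{ij}\,nW$. They contribute at most $8\varepsilon kn^2\delta W$, which is at most $\varepsilon W$ by (12).

We can therefore fix $\varepsilon>0$, depending only on $\alpha$, so that Step 4 applies and

$$J_2\ge\tfrac12c_0(W+\beta^2)+2\varepsilon\operatorname{Tr}(Z^\top S_2Z).$$

A small rigid motion brings any nearby configuration into the slice where $\xi_1=0$ and the first and last rows of $Z$ vanish. On this slice the right side is positive definite. Hence $Y$ is a strict local maximum, up to rigid motions, in every dimension. Taking $k$ large, and then $\ell$ large, makes (15) smaller than $\eta$.

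*Step 6: nearby targets.* Apply the implicit function theorem to $J$ on the slice with $q=1$. Every target near $K_X$ has a nearby nondegenerate local minimum $(\tilde y,\tilde b)$.

The stress $\tilde S$ of its residual annihilates $\mathbf 1$, and it annihilates $\tilde y$ by stationarity. It is close to $\varepsilon S$, which is positive semi-definite of rank $n-2$ by (14). So $\tilde S$ is also positive semi-definite of rank $n-2$.

In higher dimensions, $J$ is even in $Z$. Its quadratic term therefore splits into the one-dimensional part and $4\tilde b\operatorname{Tr}(Z^\top\tilde SZ)$, and it is again positive definite on the slice. Positive definiteness of the target and the inequality $\mathrm{RV}<\eta$ are open conditions, so they persist as well. $\square$
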